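\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{\mathrm{res}}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Instance-Optimal Approximation of LTI Systems through Untrained RNNs: A Random Reservoir Competes with Every Trained Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir computing (RC) leaves the recurrent and input weights of a recurrent neural network (RNN) random and trains only a linear readout. Universality theorems show that a large enough reservoir is accurate, but they do not say how much is lost by not training. We determine this price for the approximation of linear time-invariant (LTI) systems. Draw the poles of a diagonal linear reservoir from the density proportional to $1/(1-\beta^2)$ on $[-\alpha_0,\alpha_0]$, proposed by Jere, Zheng, Said and Liu, draw Gaussian input weights, and let $L=\log\frac{1+\alpha_0}{1-\alpha_0}$. For every stationary input, $O(kL)$ such neurons come within a factor $1+\epsilon$ of the error of every model with $k$ features, however nonlinear and however trained, outside an arbitrarily small fraction of the target poles at each time scale. The size does not depend on the input dimension, the input spectrum, or how small the error is. With one more logarithmic factor and a Chebyshev adjustment of the density, the reservoir matches both the minimax error and the optimum mean error under all regular priors at once. Conversely, every linear reservoir with such a guarantee needs $\Omega(kL)$ neurons, whatever its interconnections, and a deterministic one needs a size proportional to the input dimension. The main tool is a Remez-type inequality for the effective dimension of a family of resolvents.
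\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) compresses the past of its input into a state from which the desired outputs are read. Training adapts this compression to the data, by finding the input directions and time scales that matter. Reservoir computing (RC), and in particular the echo state network (ESN), omits this step~\cite{LJ}. The state is produced by random weights and only the readout is fitted, which makes RC attractive when labeled data are scarce.

This raises a basic question. Suppose that a trained network with $k$ states reaches a certain accuracy on a family of tasks, under a given input distribution. How large must a random reservoir be to reach the same accuracy? One might expect the answer to grow with the number of input channels, since the reservoir does not know which of them matter. One might also expect it to grow with the accuracy, since random poles never coincide with the best ones. We show that for linear time-invariant (LTI) tasks it grows with neither.

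\subsection{State-of-the-Art in the Theory of Random Reservoirs}
Our starting point is the work of Jere, Zheng, Said and Liu~\cite{JZSL}, who asked why random recurrent weights work and how they should be drawn. They studied a scalar first-order target under an impulse input. By equalizing a surrogate error that involves only the two nearest poles, they arrived at a pole density proportional to $1/(1-\beta^2)$. They supported it by simulation and argued that interconnections bring no gain. In later work on multi-antenna receivers~\cite{JZSL2}, they configure the weights from measured statistics, by principal component analysis followed by rational approximation.

General universality theorems and rates for ESNs~\cite{GO,GGO} bound the error over a class of targets and inputs. They do not compare it with the best error available for the input at hand. The same holds for spectral filtering~\cite{HSZ} and for bounds based on displacement rank~\cite{BT}, where the number of features is the number of channels times a factor that grows with the accuracy. Charles, Yin and Rozell~\cite{CYR} showed that a random linear ESN exploits sparse or low-rank multichannel inputs. Their sizes grow with the input dimension, and their decoder is a convex program.

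The closest ideas come from randomized linear algebra. Gaussian combinations of all the targets span a nearly optimal subspace~\cite{HMT}, but each combination is a filter of high order and not a neuron. Sampling individual features is nearly optimal if it follows the ridge leverage scores~\cite{Bach,CMM}, but these depend on the input distribution. Likewise, the states of a diagonal reservoir span a tangential rational Krylov space, whose poles and directions are normally adapted to the operator~\cite{DSZ,ZX}. Avron et al.~\cite{AKMMVZ} found one sampling density that serves all Fourier priors on a scalar signal, up to logarithmic factors. We borrow their strategy of bounding leverage scores independently of the instance. To our knowledge, no earlier result compares an untrained linear reservoir with the best trained representation of every input process.

\subsection{Contributions}
Let the target poles lie in $[-\alpha_0,\alpha_0]$ and put $L=\log\frac{1+\alpha_0}{1-\alpha_0}$, which is essentially the logarithm of the longest memory.
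\begin{enumerate}
\item We prove that $O(kL)$ unconnected neurons, with the pole density of~\cite{JZSL} and Gaussian input weights, compete with all $k$-feature models, pole by pole, outside a small exceptional set. This holds for every stationary input of every dimension (Theorem~\ref{thm:main}).

\item We remove the exceptional set, for mean and worst-case errors, at the cost of one logarithmic factor and a local adjustment of the density. A single draw is then within $1+\epsilon$ of the minimax error and of the optimum mean error for every regular prior (Theorem~\ref{thm:priors}). This extends to systems of any order and to complex poles.

\item We prove that the size $kL$ is optimal among all linear reservoirs, including interconnected ones. Poles must be present at every time scale, and uniformly drawn poles require a size exponential in $L$. No deterministic linear reservoir has a guarantee independent of the input dimension (Theorem~\ref{thm:converse}).

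\item The main new tool is a Remez-type inequality (Lemma~\ref{lem:remez}). If $k$ features are accurate on a fraction $\delta$ of the poles at one time scale, then the whole time scale has effective dimension $O(k\log(2/\delta))$ at the same accuracy.
\end{enumerate}

Sec.~\ref{sec:problem} defines the comparison, and Sec.~\ref{sec:opt} establishes the three theorems. Sec.~\ref{sec:training} treats readouts fitted from finitely many samples, and Sec.~\ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendices.

\textbf{Notation:} $\|\cdot\|$ is the vector or operator norm, $\|\cdot\|_F$ the Hilbert--Schmidt norm, $(\cdot)^*$ the adjoint, and $\preceq$ the positive semidefinite order. $\Pi_V$ is the orthogonal projection onto $V$, and $\Pi_V^\perp=1-\Pi_V$. A scalar added to an operator stands for a multiple of the identity. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants.

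\section{Problem Formulation}\label{sec:problem}
\subsection{The Linear ESN and Its Input}
A \emph{stationary input} is a process $\mathbf u[n]\in\mathbb R^D$, $n\in\mathbb Z$, with finite second moments such that $\E[\mathbf u[n]\mathbf u[n']^T]$ depends only on $n-n'$. Nothing else is assumed. Its spectrum may be singular and its channels arbitrarily correlated. A linear ESN with $M$ neurons is the stationary solution of
\begin{align}
\mathbf x[n]=\mathbf W_{\res}\mathbf x[n-1]+\mathbf W_{\mathrm{in}}\mathbf u[n],
\end{align}
where the eigenvalues (poles) $\beta_1,\dots,\beta_M$ of $\mathbf W_{\res}$ lie in the open unit disc.

\subsection{Approximating an Atomic LTI System with $k$ Features}
The atomic target with pole $\alpha$ is the normalized first-order system applied to all channels:
\begin{align}
\mathbf y_\alpha[n]=\sqrt{1-|\alpha|^2}\,\sum_{j\ge0}\alpha^j\mathbf u[n-j].
\end{align}
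A \emph{$k$-feature model} is a complex linear space $V$ of square-integrable random variables with $\dim V\le k$. For instance, $V$ may be spanned by the last hidden layer of any network, linear or not, trained with full knowledge of the input law and of the family of targets. Its error under the best linear readout is
\begin{align}
e_V(\alpha)=\sum_{i=1}^D\dist_{L^2}\big(y_{\alpha,i}[0],V\big)^2 .
\end{align}
We write $e_{\res}$ and $\Pi_{\res}$ when the space is spanned by the entries of $\mathbf x[0]$, for a fixed draw of the weights. For $D=1$ and white input of unit variance, $e_{\res}$ is the projection error of~\cite{JZSL}.

As in~\cite{JZSL}, the features are shared by a family of targets and only the readout is fitted to each target. Some such convention is necessary: if $k\ge D$, a model tuned to one pole has zero error at that pole.

\subsection{ESN Initialization}
Fix $\frac12\le\alpha_0<1$. Define the time-scale coordinate $\tau(\alpha)=\log\frac{1+\alpha}{1-\alpha}$, so that $L=\tau(\alpha_0)>1$. The density of~\cite{JZSL} is
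\begin{align}
p^*(\beta)=\frac{1}{L(1-\beta^2)},\qquad|\beta|\le\alpha_0,
\end{align}
and it makes $\tau(\beta)$ uniform on $[-L,L]$. Divide this range into $N=\lceil4L\rceil\le5L$ intervals of equal length $2L/N\in[\frac25,\frac12]$. The corresponding intervals of poles are called \emph{cells}. Put
\begin{align}
\varphi_a(z)=\frac{z+a}{1+\bar az}.
\end{align}
For real arguments $\tau(\varphi_a(z))=\tau(a)+\tau(z)$, so each cell has the form $I=\varphi_a([-r,r])$ with $r=\tanh(L/2N)\le\frac18$. We identify measures on $I$ with measures in the local coordinate $z$. Two of them are used:
\begin{itemize}
\item $\mu_I$ is $p^*$ conditioned on $I$. Its density in $z$ is $N/(L(1-z^2))\le6$.
\item $\omega_I$ is the Chebyshev law, that is, the law of $z=r\cos\theta$ with $\theta$ uniform.
\end{itemize}
Drawing from $p^*$ means choosing a cell uniformly and then drawing from $\mu_I$. Let $\widetilde p$ be the law obtained by using $\omega_I$ in the second step. It gives every cell the same mass as $p^*$.

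Except in Sec.~\ref{sec:converse}, $\mathbf W_{\res}=\diag(\beta_1,\dots,\beta_M)$ with i.i.d.\ poles. The entries of $\mathbf W_{\mathrm{in}}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the poles. All probabilities below refer to this draw, which uses no information about the input.

\section{Reservoir Optimality}\label{sec:opt}
We attach to each cell a number $\Lambda_h$, its error floor. We show that no $k$-feature model gets much below this floor on a substantial part of the cell. We then show that the reservoir exceeds the error of any such model by only a small multiple of the floor.

\subsection{Reduction to a Single Cell}
Let $\mathcal H$ be the closed complex span of the variables $u_i[n]$. Projecting a model onto $\mathcal H$ does not increase its error, so we may assume $V\subset\mathcal H$. By stationarity, the delay $u_i[n]\mapsto u_i[n-1]$ extends to a unitary operator $U_0$ on $\mathcal H$. Let $B_0:\mathbb C^D\to\mathcal H$ send $\mathbf w$ to $\mathbf w^T\mathbf u[0]$. The entries of $\mathbf y_\alpha[0]$ are the columns of $Y(\alpha)=\sqrt{1-|\alpha|^2}(1-\alpha U_0)^{-1}B_0$.

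\begin{proposition}
For $|a|<1$, put $U=(U_0-\bar a)(1-aU_0)^{-1}$, $B=Y(a)$, and
\begin{align}
X(z)=(1-zU)^{-1}B,\qquad f_V(z)=\|\Pi_V^\perp X(z)\|_F^2 .
\end{align}
Then $U$ is unitary and $e_V(\varphi_a(z))=(1-|z|^2)f_V(z)$. The state of a neuron with pole $\varphi_a(z)$ and input weights $\mathbf w$ is a nonzero multiple of $X(z)\mathbf w$.
\end{proposition}
\begin{proof}
The M\"obius map defining $U$ preserves the unit circle. The rest follows from the identities
\[
1-\varphi_a(z)U_0=\frac{(1-aU_0)(1-zU)}{1+\bar az},\qquad
1-|\varphi_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1+\bar az|^2}.\qedhere
\]
\end{proof}

Thus all cells pose the same problem. Proposition~\ref{prop:dim} and Lemmas~\ref{lem:remez}--\ref{lem:uniform} hold for any unitary $U$ and any $B$. For a probability measure $\nu$, define the Gramians
\begin{align}
P_\nu=\int X(z)X(z)^*\,d\nu(z),\qquad G=\sum_{j\ge0}16^{-j}U^jBB^*U^{-j}.
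\end{align}
Note that $G$ is $P_\nu$ for the uniform law on $|z|=\frac14$. Applying the Cauchy--Schwarz inequality to the series for $X(z)$ gives
\begin{align}\label{eq:domination}
X(z)X(z)^*\preceq\tfrac43G\qquad(|z|\le\tfrac18).
\end{align}
For an orthogonal projection $Q$ on $\mathbb C^D$, a superscript $Q$ means that $B$ is replaced by $BQ$. This can only decrease a Gramian. The \emph{effective dimension} of a positive trace-class operator $P$ at level $\lambda>0$ is $d_\lambda(P)=\tr[P(P+\lambda)^{-1}]$.

\begin{proposition}\label{prop:dim}
\begin{enumerate}
\item[(a)] $d_\lambda(P)$ is increasing, concave and subadditive in $P$. Moreover, $d_{\lambda/t}(P)=d_\lambda(tP)\le t\,d_\lambda(P)$ for $t\ge1$, and $d_\lambda(TPT^*)\le d_\lambda(\|T\|^2P)$.
\item[(b)] If $\dim V\le k$, then $d_\lambda(P_\nu)\le k+\lambda^{-1}\int f_V\,d\nu$.
\item[(c)] If $Q$ has rank at most $q$ and $t\ge3$, then $d_{\lambda/t}(G^Q)\le d_\lambda(G)+q\log t$.
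\end{enumerate}
\end{proposition}
\begin{proof}
The function $x/(x+\lambda)$ is operator monotone and operator concave. Subadditivity follows from $\tr[P(P+P'+\lambda)^{-1}]\le d_\lambda(P)$, and the remaining claims of (a) hold eigenvalue by eigenvalue. For (b), split the trace over $V$ and $V^\perp$. For (c), the identity $G^Q=BQB^*+\frac1{16}UG^QU^*$ gives $d_\lambda(G^Q)\le q+d_{16\lambda}(G^Q)$ for every $\lambda$. Iterate this $\lceil\log_{16}t\rceil\le\log t$ times.
\end{proof}

For $h\ge1$, the \emph{error floor} of the cell is
\begin{align}
\Lambda_h=h\cdot\inf\{\lambda>0:d_\lambda(G)\le h\}.
\end{align}
It may be zero. We also write $f_k(z)=\min_{\dim V\le k}f_V(z)$. This is the sum of the squared singular values of $X(z)$ after the $k$ largest.

\subsection{Error Bound for Every Trained Model}
The classical Remez inequality~\cite{BE} limits how small a polynomial of degree $k$ can be on a set of measure $\delta$. The next lemma plays this role for the error of an arbitrary $k$-dimensional subspace, with no dependence on the number of channels.

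\begin{lemma}\label{lem:remez}
Let $0<\delta\le1$, and let $\nu$ be a probability measure on $|z|\le\frac18$ under which $\operatorname{Re}z$ has a density at most $6/\delta$. For every $V$ with $\dim V\le k$ and every $\lambda>0$,
\begin{align}
d_\lambda(G)\le C_0\Big(k\log\frac2\delta+\frac1\lambda\int f_V\,d\nu\Big).
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:remez}. Taking any $\lambda>(2C_0/h)\int f_V\,d\nu$, we obtain
\begin{align}\label{eq:floor}
\int f_V\,d\nu\ge\frac{\Lambda_h}{2C_0}\qquad\text{whenever }h\ge2C_0k\log\frac2\delta .
\end{align}

\subsection{Instance Optimality of the Pole Distribution}
The reservoir approaches the floor on most of the cell.

\begin{lemma}\label{lem:most}
Let $h\ge k$ and $t,m\ge3$, and let $\mu$ be a probability measure on $|z|\le\frac18$. Suppose that the reservoir contains $n\ge mh$ independent neurons whose local coordinates have law $\mu$. Then
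\begin{align}
\E\,\mu\Big\{z:f_{\res}(z)>f_k(z)+\frac{4\Lambda_h}{t}\Big\}\le120\,t^2\,\frac{\log m}{m}.
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:most}. Combining the two lemmas gives the first main result.

\begin{thm}\label{thm:main}
Let $k\ge1$ and $\epsilon,\delta,\eta\in(0,\frac12]$. Draw the poles from $p^*$, with
\begin{align}
M\ge C\,\frac{kL}{\epsilon^2\delta}\,\log^2\frac1{\epsilon\delta}\,\log\frac1\eta .
\end{align}
For every $D$, every stationary input and every cell $I$, the following holds with probability at least $1-\eta$. Simultaneously for all $k$-feature models $V$,
\begin{align}\label{eq:main}
\mu_I\big\{\alpha:e_{\res}(\alpha)>(1+\epsilon)\,e_V(\alpha)\big\}\le\delta .
\end{align}
\end{thm}
\begin{proof}
Adding neurons cannot increase $e_{\res}$. By splitting the reservoir into $\lceil\log_2(1/\eta)\rceil$ independent parts, it suffices to treat $\eta=\frac12$. Put $h=2C_0k\log(4/\delta)$ and $t=8C_0/\epsilon$. Choose $m\ge8$ with $120t^2(\log m)/m\le\delta/8$ and $m=O(\epsilon^{-2}\delta^{-1}\log\frac1{\epsilon\delta})$.

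For large $C$, the number of poles in $I$ is binomial with mean $M/N\ge2mh$. It falls below $mh$ with probability at most $e^{-mh/4}\le\frac14$. Conditioning on this number and applying Lemma~\ref{lem:most} and Markov's inequality, we find that with probability at least $\frac12$,
\begin{align}\label{eq:additive}
f_{\res}(z)\le f_k(z)+\epsilon\,\frac{\Lambda_h}{2C_0}
\end{align}
outside a set of $\mu_I$-measure at most $\delta/2$.

Now take any $V$. The set $F=\{z:f_V(z)<\Lambda_h/(2C_0)\}$ has $\mu_I(F)<\delta/2$. Otherwise $\mu_I$ conditioned on $F$ would have density at most $12/\delta$, and would violate Eq.~\eqref{eq:floor} with $\delta/2$ in place of $\delta$. Outside the two sets, Eq.~\eqref{eq:additive} gives $f_{\res}\le(1+\epsilon)f_V$.
\end{proof}

The model $V$ may be chosen after the reservoir is drawn, and it may devote all its features to the cell $I$. The bound is relative, so it applies equally when $e_V$ is of order one, exponentially small in $k$, or zero. Replacing $\eta$ by $\eta/N$ covers all cells at once.

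\subsection{Incorporating All Regular Priors at Once}
Theorem~\ref{thm:main} does not control the error on the exceptional set, and so does not bound a mean error. For that purpose we show that under the Chebyshev law no pole has much more than the average leverage, whatever the input. In the next two lemmas $r\le\frac18$, and $(K,\omega)$ is either $[-r,r]$ with the Chebyshev law, or the disc $|z|\le r$ with the uniform law on its boundary.

\begin{lemma}\label{lem:flat}
For all $z\in K$ and $\lambda>0$, we have $\|(P_\omega+\lambda)^{-1/2}X(z)\|_F^2\le11\,d_\lambda(P_\omega)$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $h\ge k$, $t\ge3$ and $0<\eta<1$. Suppose that the reservoir contains $n\ge C_1th\log(th/\eta)$ independent neurons whose local coordinates have law $\omega$. With probability at least $1-\eta$,
\begin{align}
f_{\res}(z)\le f_k(z)+60\,\frac{\log t}{t}\,\Lambda_h\qquad\text{for all }z\in K .
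\end{align}
\end{lemma}
The proofs are in Appendices~\ref{app:flat} and~\ref{app:uniform}.

Call a prior $\nu$ on the target pole \emph{$\delta$-regular} if it is a mixture $\sum_Ic_I\nu_I$ of probability measures with $\nu_I\le\mu_I/\delta$. The weights $c_I$ of the different time scales are arbitrary. For example, the uniform prior used in~\cite{JZSL} is $\frac12$-regular.

\begin{thm}\label{thm:priors}
Let $k\ge1$ and $\epsilon,\delta,\eta\in(0,\frac12]$, and put $n_0=\frac k\epsilon\log\frac1\epsilon\log\frac1\delta$. Draw the poles from $\widetilde p$, with
\begin{align}
M\ge C\,Ln_0\log\frac{Ln_0}{\eta}.
\end{align}
For every $D$ and every stationary input, with probability at least $1-\eta$ both of the following hold:
\begin{align}
\int e_{\res}\,d\nu&\le(1+\epsilon)\inf_{\dim V\le k}\int e_V\,d\nu\quad\text{for every $\delta$-regular prior }\nu,\label{eq:bayes}\\
\sup_{|\alpha|\le\alpha_0}e_{\res}(\alpha)&\le(1+\epsilon)\inf_{\dim V\le k}\ \sup_{|\alpha|\le\alpha_0}e_V(\alpha),\label{eq:minimax}
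\end{align}
where the suprema are over real $\alpha$.
\end{thm}
\begin{proof}
Put $h=2C_0k\log(2/\delta)$. Choose $t\ge3$ with $60(\log t)/t\le\epsilon/(4C_0)$ and $t=O(\epsilon^{-1}\log\frac1\epsilon)$, so that $th=O(n_0)$. Every cell receives at least $M/(2N)$ poles, except with probability $Ne^{-M/(8N)}\le\eta/2$. Apply Lemma~\ref{lem:uniform} in every cell with failure probability $\eta/(2N)$.

On the resulting event, Eq.~\eqref{eq:floor} gives $f_{\res}(z)\le f_V(z)+\frac\epsilon2\int f_V\,d\nu_I$ for all $I$, $z$, $V$ and $\nu_I\le\mu_I/\delta$. Since $\frac12\le1-|z|^2\le1$, this implies
\begin{align}
e_{\res}(\alpha)\le e_V(\alpha)+\epsilon\int e_V\,d\nu_I\qquad(\alpha\in I).
\end{align}
Integrating against $\nu_I$ and summing with weights $c_I$ proves Eq.~\eqref{eq:bayes}. Taking $\nu_I=\mu_I$ proves Eq.~\eqref{eq:minimax}.
\end{proof}

The infimum in Eq.~\eqref{eq:bayes} is attained by principal component analysis, which needs both the prior and the input statistics. Theorem~\ref{thm:priors} therefore bounds what this domain knowledge is worth. For fixed $\epsilon$, it reduces the required size by at most $L$ times logarithmic factors.

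\subsection{Extension to Higher-order LTI Systems and Complex Poles}
Consider systems $\mathbf y=\sum_j\mathbf C_j\mathbf y_{\alpha_j}$ of any finite order, with $D$ inputs and any number of outputs. Their error is the total mean-square error under the best readout.

\begin{corollary}
On the event of Theorem~\ref{thm:priors}, the reservoir is within a factor $1+\epsilon$ of every $k$-feature model in each of the following senses:
\begin{enumerate}
\item[(a)] in worst-case error over all systems with poles in $[-\alpha_0,\alpha_0]$ and $\sum_j\|\mathbf C_j\|\le1$;
\item[(b)] in mean error, if each $\alpha_j$ has a $\delta$-regular law and, given the poles, the entries of all the $\mathbf C_j$ are centered and uncorrelated with a fixed common variance.
\end{enumerate}
\end{corollary}
\begin{proof}
For any model $V$, the worst-case error in (a) equals $\sup_\alpha e_V(\alpha)$, by the triangle inequality and the choice of an identity matrix for $\mathbf C_1$. In (b) the cross terms vanish, so the mean error is a fixed multiple of $\sum_j\E\,e_V(\alpha_j)$.
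\end{proof}

For complex poles, choose a maximal set of centers $a$ in the disc $|a|\le\alpha_0$ whose pseudo-hyperbolic distances $|\varphi_{-a}(a')|$ are at least $\frac18$. The \emph{complex cells} $I=\varphi_a(\{|z|\le\frac18\})$ cover this disc. Comparing hyperbolic areas shows that their number is $N\le C/(1-\alpha_0)$. In the coordinate $z$, let $\mu_I$ be uniform on $|z|\le\frac18$ and let $\omega_I$ be uniform on $|z|=\frac18$. Poles are drawn in the same two steps as before, and each complex neuron takes two real states.

\begin{corollary}\label{cor:complex}
Theorems~\ref{thm:main} and~\ref{thm:priors} hold for complex cells, with $1/(1-\alpha_0)$ in place of $L$ and with suprema over the union of the cells.
\end{corollary}
\begin{proof}
Under $\mu_I$, the density of $\operatorname{Re}z$ is at most $16/\pi<6$. Hence Lemmas~\ref{lem:remez}--\ref{lem:uniform} apply. The two proofs use $L$ only to bound $N$.
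\end{proof}

\subsection{Reservoirs with Arbitrary Interconnections}\label{sec:converse}
Now let $(\mathbf W_{\res},\mathbf W_{\mathrm{in}})$ have any joint law on real or complex matrices, with $\mathbf W_{\res}$ stable. The law may depend on $k$, $D$ and $\alpha_0$, but not on the input. Call the ESN \emph{$k$-competitive} if for every stationary input, every cell $I$ and every $k$-feature model $V$,
\begin{align}
\Pr\big(e_{\res}(\alpha)\le2e_V(\alpha)\text{ for at least one }\alpha\in I\big)\ge\tfrac12 .
\end{align}
This is weaker than the conclusion of either theorem above. Define the symmetrized Poisson kernel
\begin{align}
\mathcal P_\beta(\theta)=\frac12\sum_{\pm}\frac{1-|\beta|^2}{|1-\beta e^{\pm i\theta}|^2},\qquad\int_0^\pi\mathcal P_\beta(\theta)\,d\theta=\pi .
\end{align}

\begin{lemma}\label{lem:converse}
Let $k\ge2$ and $D\ge k/2$. For every real or complex cell $I$ on which the ESN is $k$-competitive, and every $\theta\in(0,\pi)$,
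\begin{align}
\E\sum_{m=1}^M\mathcal P_{\beta_m}(\theta)\ge\frac k{216}\min_{\alpha\in I}\mathcal P_\alpha(\theta).
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
Let $k\ge2$ and $D\ge k/2$. Every $k$-competitive linear ESN has the following properties.
\begin{enumerate}
\item[(a)] $M\ge kL/400$. For complex cells, $M\ge ck/(1-\alpha_0)$.
\item[(b)] If the cells and the poles are real, then $\E\sum_m\sech(\tau(\beta_m)-y)\ge k/250$ for every $|y|\le L$.
\item[(c)] If $\mathbf W_{\mathrm{in}}$ is deterministic, then $M\ge D/2$.
\end{enumerate}
\end{thm}
\begin{proof}
For $|y|\le L$, define $\theta$ by $\cos\theta=\tanh y$. Then $\sin\theta=\sech y=|d\theta/dy|$. For real $\alpha$, substituting $\alpha=\tanh(\tau/2)$ gives $\sin\theta\,\mathcal P_\alpha(\theta)=\sech(\tau(\alpha)-y)$. Apply Lemma~\ref{lem:converse} to the real cell containing $\tanh(y/2)$. Since $\sech\frac12>0.88$,
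\begin{align}\label{eq:necessary}
\E\sum_m\sin\theta\,\mathcal P_{\beta_m}(\theta)\ge\frac k{250}.
\end{align}
This proves (b). Integrating over $y$ gives $\pi M\ge2Lk/250$, which proves the first claim of (a).

For complex cells and any $\theta$, use a cell containing $\alpha_0e^{i\theta}$. The kernel is positive and harmonic in $\alpha$, so Harnack's inequality gives $\min_I\mathcal P_\alpha(\theta)\ge\frac12(\frac79)^2\frac{1+\alpha_0}{1-\alpha_0}$. Integrating over $\theta$ completes (a).

For (c), if $2M<D$ there is a real vector $\mathbf v\ne0$ with $\mathbf W_{\mathrm{in}}\mathbf v=0$. Let $\mathbf u[n]=g\mathbf v$ for all $n$, with $g\sim\mathcal N(0,1)$. The single feature $g$ has zero error, while the reservoir state vanishes.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:converse}, the smallest $k$-competitive linear reservoir has $\Theta(kL)$ neurons. Unconnected neurons drawn from $p^*$ attain this size, so interconnections save at most a constant factor. Part (b) shows that, after smoothing, the pole distribution of any such reservoir with real poles must dominate a constant multiple of $p^*$. Part (c) shows that randomness is necessary for a size independent of $D$.

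Common initializations are exponentially worse in $L$. If the poles are uniform on $[-\alpha_0,\alpha_0]$, then $\tau(\beta)$ has density at most $2e^{-|\tau|}$. Hence $\E\sech(\tau(\beta)-L)\le6Le^{-L}$, and (b) forces $M\ge ke^L/(1500L)$. If the mean eigenvalue distribution is rotation invariant, as for a complex Gaussian matrix rescaled to a fixed spectral radius, then $\E\sum_m\mathcal P_{\beta_m}(\theta)=M$. In that case Eq.~\eqref{eq:necessary} forces $M\ge(k/250)\cosh L$.

\section{Training with Limited Samples}\label{sec:training}
So far the readout has been optimal. For Gaussian inputs, the number of examples needed to fit it is also independent of $D$. Suppose that we observe $N_p$ independent copies of $(\mathbf x[0],\mathbf y_\alpha[0]+\mathbf n)$, where $\mathbf n$ is independent centered noise of total power $\sigma^2$. Let $\mathcal L_{\mathrm{test}}(\alpha)$ be the expected squared error of the least-squares readout on a fresh copy.

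\begin{corollary}
Let the input be centered and Gaussian, and let $N_p\ge(1+1/\epsilon)M+1$. On the event of Theorem~\ref{thm:priors}, every $\delta$-regular prior satisfies
\begin{align}
\int\mathcal L_{\mathrm{test}}\,d\nu\le(1+\epsilon)^2\Big(\sigma^2+\inf_{\dim V\le k}\int e_V\,d\nu\Big).
\end{align}
\end{corollary}
\begin{proof}
Let $M'\le M$ be the rank of the state covariance. The residual of the optimal readout is independent of the Gaussian state. After whitening, the inverse of the sample Gram matrix has mean $(N_p-M'-1)^{-1}$ times the identity. This gives the classical formula
\[
\mathcal L_{\mathrm{test}}(\alpha)=\big(\sigma^2+e_{\res}(\alpha)\big)\Big(1+\frac{M'}{N_p-M'-1}\Big),
\]
and Eq.~\eqref{eq:bayes} completes the proof.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For LTI systems with real poles, leaving a network untrained costs a factor in size of order $L$, the logarithm of the memory. For complex poles the factor is of order $1/(1-\alpha_0)$. Both orders are sharp, and neither depends on the input dimension or on the accuracy. In this sense the density proposed in~\cite{JZSL} is optimal, up to a constant, among all ways of drawing a linear reservoir.

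Several questions remain. Theorem~\ref{thm:priors} exceeds the lower bound by a logarithmic factor. We do not know whether this factor, or the Chebyshev adjustment inside each cell, is needed for the mean error. The constants and the dependence on $\epsilon$ and $\delta$ have not been optimized. Finally, the states are assumed to be noiseless and the readout weights are unrestricted. Finite precision and nonlinear targets are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:remez}}\label{app:remez}
\begin{proof}
Rescale $B$ so that $\lambda=1$. We expand $X$ in a Newton series with random nodes and form its Gramian at a variable radius $s$. A monotone log-determinant then lets us compare a large radius with a small one.

\emph{Step 1: the Newton Gramian.} Draw $z_1,z_2,\dots$ independently from $\nu$, and set $z_0=0$. Let $T(z)=(U^{-1}-z)^{-1}$ and $T_j=T(z_j)$. Then $\|T_j\|\le\frac87$ and $\|T_j^{-1}\|\le\frac98$. For $0<s\le\frac34$, define
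\begin{align}
Z_0=B,\qquad Z_j=T_1\cdots T_jB,\qquad H_s=\sum_{j\ge0}s^{2j}Z_jZ_j^* .
\end{align}
The trace of $H_s$ has a deterministic bound, so all expectations below are finite. The identities $X(z)=B+zT(z)B$ and $T(z)=T_j+(z-z_j)T_jT(z)$ give
\[
X(z)=\sum_{j\ge0}\Big(\prod_{i=0}^{j-1}(z-z_i)\Big)Z_j\qquad(|z|=\tfrac14).
\]
The products have modulus at most $(3/8)^j$, so the remainder tends to zero. By Cauchy--Schwarz, $X(z)X(z)^*\preceq\frac43H_{3/4}$. Averaging over the circle yields
\begin{align}\label{eq:big}
G\preceq\tfrac43H_{3/4}.
\end{align}

\emph{Step 2: a monotone quantity.} Let $\Psi(P)=\log\det(1+P)$ and
\begin{align}
J(s)=\Psi(H_s)-\Psi(H_s-BB^*)=\log\det\big(1+B^*(1+H_s-BB^*)^{-1}B\big).
\end{align}
The operator $H_s-BB^*$ increases with $s$, so $J$ is nonincreasing. Also $H_s-BB^*=s^2T_1H_s'T_1^*$, where $H_s'$ is built from $z_2,z_3,\dots$ and has the same law as $H_s$. Therefore
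\begin{align}
\E J(s)=\E\big[\Psi(H_s')-\Psi(s^2T_1H_s'T_1^*)\big].
\end{align}
Each ordered eigenvalue of $s^2T_1H_s'T_1^*$ lies between $(8s/9)^2$ and $(8s/7)^2$ times the corresponding eigenvalue of $H_s'$. For $g\ge0$, $0<\vartheta<1$ and $b=\log(1/\vartheta)$, we have
\[
(1-\vartheta)\frac g{1+g}\le\log\frac{1+g}{1+\vartheta g}\le\min(g,b)\le2b\,\frac g{g+b}.
\]
Use the left inequality at radius $\frac34$, with $\vartheta=\frac{36}{49}$, together with Eq.~\eqref{eq:big}. Use the right inequality at radius $s$, with $\vartheta=(8s/9)^2$. This gives
\begin{align}\label{eq:compare}
\tfrac16\,d_1(G)\le\E J(\tfrac34)\le\E J(s)\le2b\,\E\,d_b(H_s),\qquad b=2\log\frac9{8s}.
\end{align}

\emph{Step 3: a small radius.} The density bound implies $\int|z-z'|^{-1/2}d\nu(z')\le\sqrt{48/\delta}$ for every $z$. Put $\kappa=7/\sqrt\delta$ and $s=1/(8\kappa^2)$. The nodes are almost surely distinct, and partial fractions give
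\[
Z_j=U\sum_{i=1}^jc_{ji}X(z_i),\qquad c_{ji}=\prod_{1\le l\le j,\ l\ne i}\frac1{z_i-z_l}\qquad(j\ge1).
\]
Conditioning on $z_i$ shows that $\E|c_{ji}|^{1/2}\le\kappa^{j-1}$. Call $j\ge1$ \emph{bad} if $\max_i|c_{ji}|>(2\kappa)^{2j}$, and \emph{good} otherwise. By Markov's inequality, $j$ is bad with probability at most $j2^{-j}/\kappa$. Hence the expected number of bad indices is less than one.

For good $j$ we have $s^j|c_{ji}|\le2^{-j}$, so
\[
\sum_{j\text{ good}}s^{2j}Z_jZ_j^*\preceq\sum_{j\ge1}j4^{-j}\sum_{i=1}^jUX(z_i)X(z_i)^*U^* .
\]
The right side has mean $\frac{20}{27}UP_\nu U^*$. By concavity, the expected value of $d_b$ of the left side is at most $d_b(P_\nu)$.

For $j=0$ and for bad $j$, use $d_b(s^{2j}Z_jZ_j^*)\le d_b(BB^*)$. Since $B=(1-zU)X(z)$, we have $d_b(BB^*)\le\frac{81}{64}d_b(X(z)X(z)^*)$. Averaging over $\nu$ and using concavity gives $d_b(BB^*)\le\frac{81}{64}d_b(P_\nu)$. Subadditivity now yields $\E\,d_b(H_s)\le4\,d_b(P_\nu)$.

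By Eq.~\eqref{eq:compare} and Proposition~\ref{prop:dim}(b),
\[
d_1(G)\le48\,b\,d_b(P_\nu)\le48\Big(bk+\int f_V\,d\nu\Big).
\]
Finally $b=2\log(441/\delta)\le18\log(2/\delta)$, so $C_0=864$ suffices.
\end{proof}

\section{Proof of Lemma~\ref{lem:most}}\label{app:most}
We split the input directions into strong and weak ones, as in~\cite{HMT}, and treat the weak ones as noise. The last step is a leave-one-out argument of the kind used in~\cite{CLMMPS}. Here and in Appendix~\ref{app:uniform} we use that a positive semidefinite quadratic form $\rho$ in a standard Gaussian vector satisfies $\E\rho^2\le3(\E\rho)^2$.

\begin{proof}
Since $(\log m)/m$ decreases for $m\ge3$, we may take $m=n/h$. Fix $\lambda>\Lambda_h/h$, so that $d_\lambda(G)\le h$. We prove the bound with $\Lambda=h\lambda$ in place of $\Lambda_h$. The lemma follows by letting $\Lambda$ decrease to $\Lambda_h$.

Let $A$ be the entrywise real part of $B^*B$. Then $B^*B\preceq2A$ and $d_\lambda(A)\le2d_\lambda(BB^*)\le2h$. Let $Q$ be the real spectral projection of $A$ for the eigenvalues above $\lambda/t$, and let $Q'=1-Q$. The rank of $Q$ is at most $2d_{\lambda/t}(A)\le4th$. Also $\|BQ'\|^2\le2\lambda/t$ and $\|BQ'\|_F^2=\tr(Q'A)\le2\lambda d_\lambda(A)\le4\Lambda$. As $\|(1-zU)^{-1}\|\le\frac87$,
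\begin{align}\label{eq:weak}
\|X(z)Q'\|^2\le3\lambda/t,\qquad\|X(z)Q'\|_F^2\le6\Lambda=:\gamma .
\end{align}
The first bound gives $f_k(z)\ge\|X(z)Q'\|_F^2-3k\lambda/t$. Hence
\[
f_{\res}(z)\le f_k(z)+3\Lambda/t+g(z),\qquad g(z)=\|\Pi_{\res}^\perp X(z)Q\|_F^2 .
\]
It remains to bound $\Pr(g(z_0)>\Lambda/t)$ for an independent $z_0\sim\mu$.

Let $(z_i,\mathbf w_i)$, $1\le i\le n$, be the neurons, and let $\mathbf w_0$ be a further independent standard Gaussian vector. Write $X(z_i)\mathbf w_i=\xi_i+\zeta_i$ with $\xi_i=X(z_i)Q\mathbf w_i$. Put $S=\sum_{i=1}^n\xi_i\xi_i^*$ and $\ell=\|(S+\gamma)^{-1/2}X(z_0)Q\|_F^2$.

Condition on all the $z_i$ and $Q\mathbf w_i$. The $\zeta_i$ are then independent and centered, with $\E\|\zeta_i\|^2\le\gamma$ by Eq.~\eqref{eq:weak}. For each column $v$ of $X(z_0)Q$, the conditional mean of $\|\Pi_{\res}^\perp v\|^2$ is therefore at most
\[
\min_{a\in\mathbb C^n}\Big\|v-\sum_ia_i\xi_i\Big\|^2+\gamma\|a\|^2=\gamma\,v^*(S+\gamma)^{-1}v .
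\]
So the conditional mean of $g(z_0)$ is at most $\gamma\ell$. Markov's inequality gives
\begin{align}\label{eq:markov}
\Pr\big(g(z_0)>\Lambda/t\big)\le6t\,\E\min(1,\ell).
\end{align}

Let $\rho=\xi_0^*(S+\gamma)^{-1}\xi_0$. Its mean over $\mathbf w_0$ is $\ell$, and Cauchy--Schwarz gives
\[
\E_{\mathbf w_0}\frac\rho{1+\rho}\ge\frac{\ell^2}{\ell+3\ell^2}\ge\frac14\min(1,\ell)
\]
when $\ell>0$. On the other hand, $\rho/(1+\rho)=\xi_0^*(S+\xi_0\xi_0^*+\gamma)^{-1}\xi_0$. Using exchangeability, concavity, Eq.~\eqref{eq:domination} and Proposition~\ref{prop:dim}(c),
\[
\E\frac\rho{1+\rho}=\frac1{n+1}\E\,d_\gamma\Big(\sum_{i=0}^n\xi_i\xi_i^*\Big)
\le\frac{d_\gamma\big(\frac43(n+1)G^Q\big)}{n}
\le\frac{d_{\lambda/m}(G^Q)}{n}\le\frac{h+4th\log m}{mh}\le\frac{5t\log m}m .
\]
Substituting in Eq.~\eqref{eq:markov} gives the bound $120t^2(\log m)/m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
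\begin{proof}
We start from the standard additive decomposition of a state spectrum. Let $\Phi$ have spectral radius less than one, and let $\Gamma=\sum_{j\ge0}\Phi^jEE^*\Phi^{*j}$. Put $R_\theta=(1-e^{i\theta}\Phi)^{-1}$. Substituting $e^{i\theta}\Phi=1-R_\theta^{-1}$ in $EE^*=\Gamma-\Phi\Gamma\Phi^*$ gives
\begin{align}\label{eq:stein}
R_\theta EE^*R_\theta^*=R_\theta\Gamma+\Gamma R_\theta^*-\Gamma .
\end{align}
If $\|\Phi\|\le\frac18$, then $\|R_\theta+R_\theta^*-1\|\le\frac97$. Since $\Gamma$ commutes with $(\Gamma+\lambda)^{-1}$, cyclicity of the trace yields
\begin{align}\label{eq:harnack}
\|(\Gamma+\lambda)^{-1/2}R_\theta E\|_F^2=\tr\big[(R_\theta+R_\theta^*-1)\,\Gamma(\Gamma+\lambda)^{-1}\big]\le\tfrac97\,d_\lambda(\Gamma).
\end{align}

For the disc, take $\Phi=rU$ and $E=B$. Then $\Gamma=P_\omega$ and $X(re^{i\theta})=R_\theta E$. This proves the claim on the boundary, and the maximum principle extends it to $K$.

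For the interval, take $\Phi=rU(1+\sqrt{1-r^2U^2})^{-1}$, with the principal square root, and $E=(1+\Phi^2)(1-\Phi^2)^{-1}B$. Then $\|\Phi\|\le r$ and $rU=2\Phi(1+\Phi^2)^{-1}$. The Chebyshev generating function gives
\[
X(r\cos\theta)=\Big(1+2\sum_{j\ge1}\Phi^j\cos j\theta\Big)E=(R_\theta+R_{-\theta}-1)E .
\]
Hence $P_\omega=2\Gamma-EE^*\succeq\Gamma\succeq EE^*$. By Eq.~\eqref{eq:harnack} and the triangle inequality,
\[
\|(P_\omega+\lambda)^{-1/2}X(r\cos\theta)\|_F^2\le\big(2\sqrt{9/7}+1\big)^2d_\lambda(\Gamma)\le11\,d_\lambda(P_\omega).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
We use Minsker's form of the matrix Bernstein inequality, as stated in~\cite[Thm.~7.7.1]{Tropp}. Let $Y_i$ be independent centered Hermitian matrices with $\|Y_i\|\le b$ and $\sum_i\E Y_i^2\preceq\Delta$, and put $v=\|\Delta\|$. For $x\ge\sqrt v+b/3$,
\begin{align}\label{eq:bernstein}
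\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big)\le\frac{4\tr\Delta}{v}\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\end{align}

\begin{proof}
Fix $\lambda>\Lambda_h/h$. It suffices to prove the claim with $h\lambda$ in place of $\Lambda_h$, because these events are nested as $\lambda$ decreases. Put $\lambda'=\lambda/t$, $P=P_\omega$ and $H=\frac43th$. By Eq.~\eqref{eq:domination}, $d_{\lambda'}(P)\le H$.

Let $\xi_i=(P+\lambda')^{-1/2}X(z_i)\mathbf w_i$. Then $\E\,\xi_i\xi_i^*=P(P+\lambda')^{-1}$, and Lemma~\ref{lem:flat} gives $\E[\|\xi_i\|^2\mid z_i]\le11H$. Put $b=66H$, and let $\widetilde\xi_i=\xi_i$ if $\|\xi_i\|^2\le b$ and $\widetilde\xi_i=0$ otherwise. For any $\phi\in\mathcal H$, conditionally on $z_i$,
\[
\E\big[|\phi^*\xi_i|^2\,;\,\|\xi_i\|^2>b\big]\le\frac1b\,\E\big[|\phi^*\xi_i|^2\|\xi_i\|^2\big]\le\frac{33H}b\,\E|\phi^*\xi_i|^2 .
\]
Thus $\Sigma=\E\,\widetilde\xi_i\widetilde\xi_i^*$ lies between $\frac12P(P+\lambda')^{-1}$ and $P(P+\lambda')^{-1}$.

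Apply Eq.~\eqref{eq:bernstein} with $x=n/4$ to a finite-dimensional compression of $Y_i=\Sigma-\widetilde\xi_i\widetilde\xi_i^*$. For $\Delta$, take $nb$ times the compression of $\Sigma$ with its largest eigenvalue raised to one. Then $v=nb$ and $\tr\Delta\le2Hv$, and the condition on $x$ holds for $n\ge20b$. Letting the compressions increase to $\mathcal H$, we obtain
\[
\frac1n\sum_i\xi_i\xi_i^*\succeq\Sigma-\frac14
\]
except with probability $8He^{-n/(35b)}$. This is at most $\eta$ for large $C_1$.

On this event, $\widehat P=\frac1n\sum_iX(z_i)\mathbf w_i\mathbf w_i^TX(z_i)^*$ satisfies $\widehat P+\frac12\lambda'\succeq\frac14(P+\lambda')$. The range of $\widehat P$ lies in the span of the reservoir, so
\begin{align}\label{eq:projection}
\Pi_{\res}^\perp\preceq\tfrac12\lambda'\big(\widehat P+\tfrac12\lambda'\big)^{-1}\preceq2\lambda'(P+\lambda')^{-1}.
\end{align}

Fix $z\in K$, and let $Q$ project onto the $\min(k,D)$ leading right singular vectors of $\Pi_{\res}^\perp X(z)$. The singular values of this operator are at most those of $X(z)$. Hence $f_{\res}(z)\le f_k(z)+\|\Pi_{\res}^\perp X(z)Q\|_F^2$. Now use Eq.~\eqref{eq:projection}, the inequality $P\succeq P^Q$, Lemma~\ref{lem:flat} for $BQ$, and Proposition~\ref{prop:dim}(c):
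\[
\|\Pi_{\res}^\perp X(z)Q\|_F^2\le22\lambda'\,d_{\lambda'}(P^Q)\le\frac{88}{3}\lambda'(h+k\log t)\le60\,\frac{\log t}t\,h\lambda.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
\begin{proof}
Put $q=\lfloor k/2\rfloor\ge k/3$ and $\gamma=18/\min_{\alpha\in I}\mathcal P_\alpha(\theta)$. On the first $q$ channels, let
\[
u_l[n]=\xi_l[n]+\sqrt\gamma\,(a_l\cos n\theta+b_l\sin n\theta),
\]
where all $\xi_l[n],a_l,b_l$ are independent standard Gaussians. Set the other channels to zero. Let $V$ be spanned by the $a_l$ and $b_l$. Then $\dim V\le k$ and $e_V(\alpha)=q$ for every $\alpha$.

Write $Y(\alpha)=Y_{\mathrm{noise}}+Y_{\mathrm{tone}}$. Here $\|Y_{\mathrm{noise}}\|_F^2=q$. The $q$ nonzero columns of $Y_{\mathrm{tone}}$ are orthogonal, lie in $V$, and have squared norm $\gamma\mathcal P_\alpha(\theta)\ge18$ for $\alpha\in I$. If $\tr(\Pi_{\res}\Pi_V)\le q/2$, then $\|\Pi_{\res}^\perp Y_{\mathrm{tone}}\|_F^2\ge9q$. By the triangle inequality, $e_{\res}(\alpha)\ge4q$ throughout $I$. A $k$-competitive ESN must therefore satisfy
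\begin{align}\label{eq:overlap}
\E\tr(\Pi_{\res}\Pi_V)\ge q/4 .
\end{align}

Now fix the weights. Let $E$ consist of the first $q$ columns of $\mathbf W_{\mathrm{in}}$, and let $\Phi$ be the restriction of $\mathbf W_{\res}$ to the subspace reachable from $E$. On that subspace the Gramian $\Gamma$ of Appendix~\ref{app:flat} is invertible. The entries of $\Gamma^{-1/2}\mathbf x[0]$ span the reservoir features, and their noise parts are orthonormal. Let $S$ be the Gram matrix of their tone parts. Then
\[
\tr(\Pi_{\res}\Pi_V)=\tr[S(1+S)^{-1}]\le\tr S=\frac\gamma2\sum_\pm\|\Gamma^{-1/2}R_{\pm\theta}E\|_F^2 .
\]
By Eq.~\eqref{eq:stein}, $\|\Gamma^{-1/2}R_\theta E\|_F^2=\tr(R_\theta+R_\theta^*-1)$. This is the sum of $(1-|\beta|^2)/|1-\beta e^{i\theta}|^2$ over the eigenvalues $\beta$ of $\Phi$, a formula familiar from orthonormal rational bases~\cite{NHG}. These eigenvalues are among the $\beta_m$, so
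\[
\tr(\Pi_{\res}\Pi_V)\le\gamma\sum_m\mathcal P_{\beta_m}(\theta).
\]
With Eq.~\eqref{eq:overlap}, this gives $\E\sum_m\mathcal P_{\beta_m}(\theta)\ge q/(4\gamma)\ge k/(12\gamma)$, which is the claim.
\end{proof}

\end{document}
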